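\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vk}{\boldsymbol{k}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fB}{\mathcal{B}}
\newcommand{\fD}{\mathcal{D}}
\newcommand{\fL}{\mathcal{L}}
\newcommand{\fR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}
\begin{frontmatter}

\title{On the Curse of Dimensionality in Learning Symmetric Korobov Functions from Random Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Permutation symmetry makes the approximation of Korobov functions dimension-free. We prove that it does not do the same for learning, once the error is compared with that of the zero estimator. From $1.007^d$ uniform samples in $[0,1]^d$, no estimator is asymptotically better than zero, even if values and gradients are observed exactly. When the coordinates are drawn independently from any density that is bounded above and away from zero, we determine the exponential growth rate of the required sample size within a factor of ten, in terms of a nonlinear beam equation. Exactly one bounded density, $2\sin^2(\pi t)$, escapes the curse of dimensionality, and for it the sample size is independent of $d$.
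\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper concerns the number of random samples needed to learn a permutation-symmetric function of many variables from its gradient. Symmetry is known to make approximation much cheaper. Weimar \cite{weimar} showed that it can make linear tensor product problems strongly polynomially tractable, and related gains hold for integration \cite{nsw} and for polynomial approximation \cite{bdot}. Lu, Mao, Xu and Yang \cite{lmxy} approximated symmetric Korobov functions on $[0,1]^d$ by deep networks at the rate $m^{-1}$ in the energy norm $\|\cdot\|_E$. For empirical risk minimization with $M$ uniformly distributed gradient samples, they deduced
\begin{equation}\label{eq:lmxy}
\E\|\hat f-f\|_E^2\le C\bigl((\log M)^4/M\bigr)^{2/3},
\end{equation}
where $C$ is polynomial in $d$, in the Korobov seminorm $|f|_{2,2}$, and in bounds on the data and the hypothesis class.

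Every Korobov function satisfies $\|f\|_E\le\pi^{1-2d}\sqrt d\,|f|_{2,2}$. The zero estimator therefore obeys a bound of the form \eqref{eq:lmxy} for $3\le M\le\pi^{6d}$. To be informative at moderate sample sizes, an error bound has to retain the factor $\pi^{-2d}$. This is the normalized error criterion of information-based complexity \cite{nw}. The approximation rate survives the normalization: at most $2m$ symmetrized sine products give the error $\pi^{1-2d}\sqrt d\,|f|_{2,2}/m$ (Section~\ref{sec:thm3}). We show that the generalization rate does not survive it, for any estimator and even without noise. We then describe how the sample size depends on the sampling density.

Existing results on random samples do not settle this question. In a fixed dimension, uniform random points are optimal or nearly so for Sobolev classes \cite{ks}. Samples from a density adapted to the class are almost as powerful as general linear measurements \cite{ww,ku}. The closest negative results that we know concern averaging: plain Monte Carlo integration can need exponentially many points under the normalized criterion \cite{sw}, in situations where importance sampling does not \cite{hinrichs}, and the cost of importance sampling is governed by a Kullback--Leibler divergence \cite{cd}. Our results go beyond these in three respects. First, the lower bound applies to all estimators and to exact data, which permit extrapolation far from the samples. Second, such extrapolation does succeed. Uniform samples suffice long before the Kullback--Leibler threshold, and the exponent is controlled by a spectral quantity instead. Third, the lower bound covers every bounded density but one.

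The proofs borrow typical subspaces from quantum coding \cite{schumacher}, Bakhvalov's passage to a random target \cite{bakhvalov}, and Birkhoff's contraction theorem \cite{birkhoff}. The last of these was applied to matrix scaling in \cite{fl} and to operator norms in \cite{ght}.

\subsection{Notations}

\textbf{1}. Limits are taken as $d\to\infty$, and the sample size $M$ may depend on $d$. The constants $c,C>0$ never depend on $d$ or $M$. Logarithms are natural unless a base is shown, and $\TV$ is the total variation distance.

\textbf{2}. For $\vk\in\mathbb N_+^d$ we put $\Pi(\vk)=k_1\cdots k_d$, and $|\vk|$ is the Euclidean norm. The set of nonincreasing $\vk$ is $\mathbb N^d_{\rm ord}$.

\textbf{3}. The spectral measure of a bounded operator $A\ge0$ at a unit vector $v$ is the probability measure $\mu$ with $\langle v,\phi(A)v\rangle=\int\phi\,d\mu$. The spectral measure of $A_1\otimes\dots\otimes A_d$ at $v_1\otimes\dots\otimes v_d$ is the law of a product of independent variables distributed according to the individual spectral measures.

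\subsection{Structure of the paper}

Section~\ref{sec:main} states the three theorems. Section~\ref{sec:tensor} collects facts about Korobov spaces, and Section~\ref{sec:weight} solves the one-dimensional problem that defines the exponent. Sections~\ref{sec:thm1}, \ref{sec:thm2} and \ref{sec:thm3} prove Theorems~\ref{thm:main}, \ref{thm:uniform} and \ref{thm:free}.

\section{Set-up and main results}\label{sec:main}

We use the spaces of \cite{lmxy}.

\begin{definition}[Korobov space]
Let $\Omega=[0,1]^d$. The space $X^{2,2}(\Omega)$ consists of the real functions that vanish on $\partial\Omega$ and whose derivatives of order at most two in each variable lie in $L^2(\Omega)$. Its permutation-invariant elements form $X^{2,2}_{\rm sym}(\Omega)$. We write
\[
|f|_{2,2}=\|\partial_1^2\cdots\partial_d^2f\|_{L^2(\Omega)},\qquad
\|f\|=\pi^{-2d}|f|_{2,2},\qquad
\|f\|_E=\|\nabla f\|_{L^2(\Omega)},
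\]
and $\fB_d=\{f\in X^{2,2}_{\rm sym}(\Omega):\|f\|\le1\}$.
\end{definition}

Let $s(t)=\sqrt2\sin(\pi t)$. The maximum of $\|f\|_E^2$ on $\fB_d$ is $\pi^2d$, and it is attained at the ground state $\Psi(\vx)=\prod_is(x_i)$; see \eqref{eq:energy}.

Fix a bounded probability density $\rho$ on $[0,1]$. Draw $\vx^1,\dots,\vx^M$ independently from $\rho^{\otimes d}$, and observe the pairs $(\vx^j,\vy^j)$ with $\vy^j=\nabla f(\vx^j)$. The normalized minimax risk is
\[
\fR_\rho(M,d)=\inf_{\hat f}\ \sup_{f\in\fB_d}\ \frac{\E\|\hat f-f\|_E^2}{\pi^2d},
\]
where $\hat f$ ranges over all estimators with values in $H^1(\Omega)$. The zero estimator gives $\fR_\rho\le1$. The case $\rho\equiv1$ is the noiseless instance of the learning problem in \cite{lmxy}.

The exponent is defined in one dimension. Let $H=X^{2,2}([0,1])$, with inner product $\langle v,w\rangle=\pi^{-4}\int_0^1v''w''$.

\begin{definition}[Weights]
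A \emph{weight} is a function $u\in H$ with $\|u\|=1$ and $u(t)\ge c\,t(1-t)$ for some $c>0$. It defines a bounded operator $A_u\ge0$ on $H$ by
\[
\langle v,A_uw\rangle=\int_0^1\frac{vw}{u^2}\,\rho\,dt .
\]
With $\mu_u$ the spectral measure of $A_u$ at $s$, we set
\[
D(u)=-\int\log\lambda\,d\mu_u(\lambda)\in(-\infty,\infty].
\]
\end{definition}

By Proposition~\ref{prop:weight}, exactly one weight $u=u_\rho$ satisfies
\begin{equation}\label{eq:beam}
\langle u,w\rangle=\int_0^1\frac wu\,\rho\,dt\qquad\text{for all }w\in H .
\end{equation}
This is the weak form of the beam equation $u\,u''''=\pi^4\rho$ with hinged ends. We define
\[
\fD(\rho)=D(u_\rho),\qquad \rho_*(t)=s(t)^2=2\sin^2(\pi t).
\]

\paragraph{\textbf{Sample complexity}} Our main theorem places the exponent of the sample size between $\fD(\rho)/5$ and $2\fD(\rho)$.

\begin{theorem}[Learning from a product distribution]\label{thm:main}
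Let $\rho$ be a bounded probability density on $[0,1]$, and fix $\gamma>0$.

\emph{(i) Rigidity.} We have $\fD(\rho)\ge0$, with equality if and only if $\rho=\rho_*$ almost everywhere.

\emph{(ii) Lower bound.} If $\gamma<\fD(\rho)/5$ and $M\le e^{\gamma d}$, then $\fR_\rho(M,d)\to1$. This remains true if the values $f(\vx^j)$ are observed as well.

\emph{(iii) Upper bound.} Suppose that $\inf\rho>0$. Then $\fD(\rho)<\infty$. If $\gamma>2\fD(\rho)$ and $M\ge e^{\gamma d}$, then $\fR_\rho(M,d)\to0$. This remains true if symmetry is dropped from the definition of $\fB_d$.
\end{theorem}

Thus, for densities bounded away from zero, symmetry reduces the exponent by a factor of at most ten. For uniform samples we have explicit bases.

\begin{theorem}[Uniform samples]\label{thm:uniform}
Let $\rho\equiv1$.

\emph{(i)} If $M\le1.007^d$, then $\fR_\rho(M,d)\to1$.

\emph{(ii)} If $M\ge1.11^d$, then $\fR_\rho(M,d)\to0$.

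\emph{(iii)} Add to each component of each $\vy^j$ an independent error, uniform on $[-\sigma,\sigma]$, where $\sigma\ge d^{-a}$ for a fixed $a$. If $M\le\lceil1.11^d\rceil$, then the normalized minimax risk tends to $1$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:uniform} does not contradict \eqref{eq:lmxy}, but it limits how far that bound can be improved. Suppose that, for some $\alpha>0$, estimators based on exact uniform samples satisfy
\[
\E\|\hat f-f\|_E^2\le C_d\,\pi^{-4d}|f|_{2,2}^2\,M^{-\alpha}
\]
for all $M$ and all $f\in X^{2,2}_{\rm sym}(\Omega)$. Taking $M=\lfloor1.007^d\rfloor$ shows that $C_d\ge1.007^{\alpha d}$ for all large $d$. No architecture or training method avoids this.
\end{remark}

\begin{remark}
Since $\int\rho_*\log\rho_*=1-\log2>\log1.35$, the law of large numbers shows that the set $\{\Psi^2\ge1.35^d\}$ carries all but $o(1)$ of the $L^2$ mass of $\Psi$. Its volume is at most $1.35^{-d}$. With $\lceil1.11^d\rceil$ exact samples, learning therefore succeeds although, with probability tending to one, no sample falls in this set.
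\end{remark}

\paragraph{\textbf{Dimension-free learning}} The obstruction lies in the sampling distribution, and not in the size of the class.

\begin{theorem}\label{thm:free}
There is an absolute constant $C$ such that the following hold for all $M$ and $d$.

\emph{(i)} $\fR_{\rho_*}(M,d)\le CM^{-2/7}$.

\emph{(ii)} Let the points be drawn from the symmetric density $q_d$ in \eqref{eq:q}. Suppose that $\E[\vy\,|\,\vx]=\nabla f(\vx)$ and $\E[|\vy-\nabla f(\vx)|^2\,|\,\vx]\le d\sigma^2$. Then the normalized minimax risk is at most $C((1+\sigma^2)/M)^{2/3}$.
\end{theorem}

Theorems~\ref{thm:main} and \ref{thm:free}(i) give a dichotomy among bounded densities. The sample size for any fixed risk in $(0,1)$ is bounded in $d$ for $\rho_*$, and is at least exponential for all others. Part (ii) is a standard importance sampling argument in the spirit of \cite{ww}. It shows that a suitable distribution gives the rate of \eqref{eq:lmxy} in normalized form, without logarithms. We do not determine the exact exponent in Theorem~\ref{thm:main}, and we do not claim that $2/7$ is optimal.

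\section{Tensor structure of Korobov spaces}\label{sec:tensor}

Put $s_k(t)=\sqrt2\sin(\pi kt)$. The functions $b_k=k^{-2}s_k$ form an orthonormal basis of $H$, with $b_1=s$ and $\langle w,b_k\rangle=k^2\int ws_k$. The space $(X^{2,2}(\Omega),\|\cdot\|)$ is the Hilbert tensor power $H^{\otimes d}$. Its basis $b_{\vk}=b_{k_1}\otimes\dots\otimes b_{k_d}$ is also orthogonal for the energy inner product $\langle\cdot,\cdot\rangle_E$. Since $|\vk|^2\le d\,\Pi(\vk)^2$,
\begin{equation}\label{eq:energy}
\|f\|_E^2=\pi^2\sum_{\vk}\frac{|\vk|^2}{\Pi(\vk)^4}\langle f,b_{\vk}\rangle^2
\le\pi^2d\sum_{\vk}\frac{\langle f,b_{\vk}\rangle^2}{\Pi(\vk)^2}\le\pi^2d\,\|f\|^2,
\end{equation}
with equality for $f=\Psi$.

The reproducing kernel $K(x,y)=\sum_kb_k(x)b_k(y)$ of $H$ is $\pi^4$ times the Green function of the hinged beam. For $x\le y$ it equals $\frac{\pi^4}6x(1-y)(2y-x^2-y^2)$. Writing $r(t)=t(1-t)$, we obtain
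\begin{equation}\label{eq:kernel}
\frac{K(x,y)}{r(x)r(y)}=\frac{\pi^4}6\Bigl(2-\frac{(y-x)^2}{(1-x)y}\Bigr)\in\Bigl[\frac{\pi^4}6,\frac{\pi^4}3\Bigr],\qquad0<x\le y<1 .
\end{equation}

Fix a weight $u$. Define $\kappa_t,\xi_t\in H$ by $\langle w,\kappa_t\rangle=w(t)/u(t)$ and $\langle w,\xi_t\rangle=w'(t)$. The norms $\|\kappa_t\|$ are bounded by \eqref{eq:kernel}, and $\|\xi_t\|^2=\sum_kb_k'(t)^2\le\pi^4/3$. Let $B$ be the operator with $\langle v,Bw\rangle=\int v'w'\rho$, so that $0\le B\le(\pi^4/3)I$. We normalize the data of $f\in H^{\otimes d}$ as
\begin{equation}\label{eq:FG}
F(\vx)=\frac{f(\vx)}{\prod_lu(x_l)},\qquad
G_i(\vx)=\frac{\partial_if(\vx)}{\prod_{l\ne i}u(x_l)} .
\end{equation}
Then $F(\vx)=\langle f,\kappa_{x_1}\otimes\dots\otimes\kappa_{x_d}\rangle$, and $G_i$ is given by the same formula with $\xi_{x_i}$ in position $i$. For $\vx\sim\rho^{\otimes d}$, it follows that
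\begin{equation}\label{eq:second}
\E F^2=\langle f,A_u^{\otimes d}f\rangle,\qquad
\E G_i^2=\bigl\langle f,\bigl(A_u^{\otimes(i-1)}\otimes B\otimes A_u^{\otimes(d-i)}\bigr)f\bigr\rangle .
\end{equation}
Higher moments are controlled by
\[
N_p(u)=\sup_{\|w\|\le1}\|w/u\|_{L^p(\rho)}^2,\qquad p\ge2,
\]
through the usual tensorization argument for hypercontractivity \cite{bonami}.

\begin{lemma}\label{lem:tensor}
If $f\in H^{\otimes d}$ and $\|f\|\le1$, then for every $x_1$,
\[
\|G_1(x_1,\cdot)\|_{L^p(\rho^{\otimes(d-1)})}^2\le\tfrac{\pi^4}3N_p(u)^{d-1}.
\]
\end{lemma}

\begin{proof}
For $g\in H^{\otimes n}$, write $g=\sum_kb_k\otimes g_k$. Apply the definition of $N_p$ in the first variable and the triangle inequality in $L^{p/2}$ in the others:
\[
\|g/u^{\otimes n}\|_{L^p}^2\le N_p(u)\Bigl\|\sum_k\bigl(g_k/u^{\otimes(n-1)}\bigr)^2\Bigr\|_{L^{p/2}}
\le N_p(u)\sum_k\|g_k/u^{\otimes(n-1)}\|_{L^p}^2 .
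\]
By induction, the left side is at most $N_p(u)^n\|g\|^2$. Take $g=\partial_1f(x_1,\cdot)$, which has $\|g\|\le\|\xi_{x_1}\|$.
\end{proof}

The set $\nabla\fB_d$ is closed and convex in $L^2$. Projecting $\nabla\hat f$ onto it does not increase the error, so in lower bounds we may assume that $\hat f\in\fB_d$.

\begin{lemma}\label{lem:two}
Let $\theta$ be a uniform random sign, and let the data have law $P_\pm$ given $\theta=\pm1$. Every estimator with values in $\fB_d$ satisfies
\[
\E\|\hat f-\theta\Psi\|_E^2\ge\pi^2d\,\bigl(1-2\TV(P_+,P_-)\bigr).
\]
\end{lemma}

\begin{proof}
We have $\|\hat f-\theta\Psi\|_E^2\ge\pi^2d-2\theta\langle\hat f,\Psi\rangle_E$. Since $|\langle\hat f,\Psi\rangle_E|\le\pi^2d$, the mean of $\theta\langle\hat f,\Psi\rangle_E$ is at most $\pi^2d\,\TV(P_+,P_-)$.
\end{proof}

\section{The weight associated with a density}\label{sec:weight}

Call a measurable function \emph{uniformly positive} if it lies between two positive constants. For such a function let $\osc\varphi=\log\sup\varphi-\log\inf\varphi$. We use Birkhoff's theorem for projective diameter $\log4$, where the contraction ratio is $\tanh(\frac14\log4)=\frac13$.

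\begin{lemma}[Birkhoff \cite{birkhoff}]\label{lem:birkhoff}
Let $a$ be a uniformly positive kernel on $(0,1)^2$ such that $a(x,y)a(x',y')\le4a(x,y')a(x',y)$ for all arguments. Let $T\varphi=\int a(\cdot,t)\varphi(t)\rho(t)\,dt$. Then
\[
\osc(T\varphi/T\chi)\le\tfrac13\osc(\varphi/\chi)
\]
for all uniformly positive $\varphi$ and $\chi$.
\end{lemma}

By \eqref{eq:kernel}, the lemma applies to $K/(r\otimes r)$, and to $K/(u\otimes u)$ for every weight $u$.

\begin{proposition}\label{prop:weight}
Exactly one weight $u_\rho$ satisfies \eqref{eq:beam}, and $N_p(u_\rho)=1$ for $2\le p\le4$. For $2\le p<4$, the only nonnegative maximizer in the definition of $N_p(u_\rho)$ is $u_\rho$.
\end{proposition}

\begin{proof}
Write $u=r\varphi$, and let $T$ have the kernel $K/(r\otimes r)$. Testing against the functions $K(x,\cdot)$ turns \eqref{eq:beam} into $\varphi=T(1/\varphi)$. The distance $\osc(\varphi/\chi)$ is complete on uniformly positive functions modulo scalars, and $\varphi\mapsto T(1/\varphi)$ is a contraction by Lemma~\ref{lem:birkhoff}. Hence there is a unique invariant ray. The map is homogeneous of degree $-1$, so this ray contains exactly one fixed point. The resulting function $u=\int K(t,\cdot)\rho(t)/u(t)\,dt$ lies in $H$, because $\|K(t,\cdot)\|/u(t)$ is bounded, and it satisfies \eqref{eq:beam}. Taking $w=u$ gives $\|u\|=1$.

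Now let $u=u_\rho$, $2\le p<4$ and $N=N_p(u)\ge1$. A maximizer $w$ exists by weak compactness and dominated convergence. To find a nonnegative one, choose $h$ with $\|h\|_{L^{p'}(\rho)}=1$ and $\int h(w/u)\rho=\sqrt N$, where $p'=p/(p-1)$. Put $v=\int|h(t)|\kappa_t\rho(t)\,dt\ge0$. Since $\langle\kappa_t,\kappa_{t'}\rangle\ge0$, we have $\|v\|\ge\|\int h(t)\kappa_t\rho(t)\,dt\|\ge\sqrt N$. Therefore
\[
\|v/u\|_{L^p(\rho)}\ge\int|h|(v/u)\rho=\|v\|^2\ge\sqrt N\,\|v\|,
\]
and $v/\|v\|$ is a maximizer.

Let $w$ be any nonnegative maximizer, and put $\varphi=w/u$. Let $T$ now have the kernel $K/(u\otimes u)$, so that $T1=1$ by \eqref{eq:beam}. The Euler--Lagrange equation, tested against $\kappa_x$, reads $\varphi=cT(\varphi^{p-1})$ with $c>0$. In particular $\varphi$ is uniformly positive, and Lemma~\ref{lem:birkhoff} gives
\[
\osc\varphi\le\frac{p-1}3\osc\varphi .
\]
Hence $\varphi$ is constant, $w=u$ and $N=1$. The case $p=4$ follows by letting $p\uparrow4$ for each fixed $w$.
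\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:thm1}

We prove both bounds for an arbitrary weight, since Theorem~\ref{thm:uniform} uses a different one.

\subsection{Hiding the ground state}

We first replace $\Psi$ by a nearby function whose normalized data are exponentially small. We then mask these data with a small random function of the form
\[
\fL w(\vx)=\sum_{i=1}^dw(x_i)\prod_{l\ne i}u(x_l),\qquad w\in H .
\]
Such a function is symmetric and satisfies $\|\fL w\|\le d\|w\|$. The masking uses the gaps between the $Md$ numbers $x_i^j$. Let $L\ge1$ be an upper bound for $\rho$, and set
\[
\delta_1=(LMd^3)^{-1},\qquad\delta_2=(LM^2d^3)^{-1}.
\]
Call $x_i^j$ \emph{$\delta$-isolated} if its distance from $0$, from $1$ and from each of the other $Md-1$ numbers exceeds $2\delta$.

\begin{lemma}\label{lem:gaps}
Let $M\le e^{\gamma d}$. With probability tending to one, every $x_i^j$ is $\delta_2$-isolated, and every sample $\vx^j$ has a $\delta_1$-isolated coordinate.
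\end{lemma}

\begin{proof}
Reveal the numbers one at a time, in any order. The conditional probability that the next one falls within $2\delta$ of an endpoint or of an earlier number is at most $4L\delta Md$. The first assertion thus fails with probability at most $4L\delta_2(Md)^2=4/d$.

For the second, fix $j$ and reveal $\vx^j$ last. Call a coordinate of $\vx^j$ \emph{crowded} if it falls within $2\delta_1$ of an endpoint or of an earlier number. Each is crowded with conditional probability at most $4/d^2$.

Suppose that no coordinate of $\vx^j$ is $\delta_1$-isolated. Then each uncrowded coordinate lies within $2\delta_1$ of a later one, which is crowded. Uncrowded coordinates are more than $2\delta_1$ apart, so a crowded coordinate is this close to at most two of them. Hence at least $d/3$ coordinates are crowded. A union bound over $j$ gives a failure probability of at most $M2^d(4/d^2)^{d/3}$, which tends to zero.
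\end{proof}

\begin{proposition}\label{prop:lower}
Let $u$ be a weight and $0<\gamma<D(u)/5$. If $M\le e^{\gamma d}$, then $\fR_\rho(M,d)\to1$, even when function values are observed as well.
\end{proposition}

\begin{proof}
Choose $0<\varepsilon\le1$ and $D$ with $(5+2\varepsilon)\gamma<D<D(u)$.

\emph{Step 1: a function with small data.} By monotone convergence there is $\eta>0$ with $-\int\log(\lambda+\eta)\,d\mu_u>D$. Put
\[
S=(A_u+\eta I)^{\otimes d},\qquad f_0=\one_{[0,e^{-Dd}]}(S)\,\Psi .
\]
Since $S$ commutes with permutations, $f_0\in\fB_d$. If $\lambda_1,\dots,\lambda_d$ are independent with law $\mu_u$, the law of large numbers gives
\[
\|f_0-\Psi\|^2=\mathbb P\Bigl(\prod_i(\lambda_i+\eta)>e^{-Dd}\Bigr)\to0 .
\]
Let $F$ and $G_i$ be the normalized data \eqref{eq:FG} of $f_0$. We have $\langle f_0,Sf_0\rangle\le e^{-Dd}$, and tensor products preserve the order of nonnegative operators. Since $A_u\le A_u+\eta I$ and $B\le\frac{\pi^4}{3\eta}(A_u+\eta I)$, formula \eqref{eq:second} yields
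\begin{equation}\label{eq:small}
\E F^2\le e^{-Dd},\qquad\E G_i^2\le Ce^{-Dd}.
\end{equation}

\emph{Step 2: interpolation of the data.} Work on the event $\mathcal E$ of Lemma~\ref{lem:gaps}. Let $t_j=x^j_{i(j)}$ be the first $\delta_1$-isolated coordinate of $\vx^j$. Fix $\phi_1,\phi_2\in C_c^\infty(-1,1)$ with $\phi_1(0)=\phi_2'(0)=1$ and $\phi_1'(0)=\phi_2(0)=0$. Define $w=w_1+w_2$ by
\[
w_1(t)=\sum_jF(\vx^j)u(t_j)\,\phi_1\Bigl(\frac{t-t_j}{\delta_1}\Bigr),\qquad
w_2(t)=\sum_{i,j}c_{ij}\delta_2\,\phi_2\Bigl(\frac{t-x_i^j}{\delta_2}\Bigr),
\]
where $c_{ij}=G_i(\vx^j)-\one_{\{i\ne i(j)\}}F(\vx^j)u'(x_i^j)$. By isolation,
\[
w(x_i^j)=\one_{\{i=i(j)\}}F(\vx^j)u(x_i^j),\qquad w'(x_i^j)=c_{ij}.
\]
The normalized value and the normalized $i$th derivative of $\fL w$ are
\[
\sum_l\frac{w(x_l)}{u(x_l)}\qquad\text{and}\qquad w'(x_i)+u'(x_i)\sum_{l\ne i}\frac{w(x_l)}{u(x_l)}.
\]
At $\vx^j$ these equal $F(\vx^j)$ and $G_i(\vx^j)$. Thus $\fL w$ and $f_0$ have the same value and gradient at every sample.

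We estimate $w$ in the norm $\|v\|_*^2=\sum_kk^{1+\varepsilon}\langle v,b_k\rangle^2$. For $v\in C_c^\infty(0,1)$, Parseval's identity and the inequality $k^{1+\varepsilon}\le\delta^{-1-\varepsilon}(1+\delta^2k^2)$ give
\[
\|v\|_*^2\le\delta^{-1-\varepsilon}\bigl(\|v''\|_{L^2}^2+\delta^2\|v'''\|_{L^2}^2\bigr).
\]
Apply this to $w_1$ with $\delta=\delta_1$ and to $w_2$ with $\delta=\delta_2$. Within each sum the supports are disjoint, so
\[
\|w\|_*^2\le C\delta_1^{-4-\varepsilon}\sum_jF(\vx^j)^2+C\delta_2^{-2-\varepsilon}\sum_{i,j}\bigl(G_i(\vx^j)^2+F(\vx^j)^2\bigr).
\]
By \eqref{eq:small} and the choice of $D$,
\begin{equation}\label{eq:cost}
\E\bigl[\|w\|_*^2\one_{\mathcal E}\bigr]\le Cd^{15}M^{5+2\varepsilon}e^{-Dd}\le Ce^{-cd}.
\end{equation}

\emph{Step 3: a random target.} Let $\theta$ be a uniform sign and let $\zeta_1,\zeta_2,\dots$ be standard Gaussian variables, independent of each other and of the sample points. Put
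\[
W=d^{-3}\sum_kk^{-(1+\varepsilon)/2}\zeta_kb_k,\qquad
f=\theta\beta f_0+\fL W,\qquad\beta=1-1/d .
\]
This target is independent of the sample points. Since $\E\|W\|^2\le Cd^{-6}$, the event $\mathcal G=\{\|W\|\le d^{-2}\}$ has probability tending to one. On $\mathcal G$ we have $f\in\fB_d$ and $\|f-\theta\Psi\|\le\|f_0-\Psi\|+2/d$.

Condition on sample points in $\mathcal E$. By Step 2, the observations of $f$ are those of $\fL(W+\theta\beta w)$. The Gaussian laws of $W+\beta w$ and $W-\beta w$ have Kullback--Leibler divergence $2\beta^2d^6\|w\|_*^2$. By Pinsker's inequality, their total variation distance is at most $d^3\|w\|_*$. Hence the laws $P_\pm$ of the full data given $\theta=\pm1$ satisfy
\[
\TV(P_+,P_-)\le\mathbb P(\mathcal E^c)+d^3\,\E\bigl[\|w\|_*\one_{\mathcal E}\bigr]\to0,
\]
by \eqref{eq:cost}. For any estimator with values in $\fB_d$, the worst-case normalized risk is at least
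\[
\frac{\E\bigl[\|\hat f-f\|_E^2\one_{\mathcal G}\bigr]}{\pi^2d}
\ge\frac{\E\|\hat f-\theta\Psi\|_E^2}{\pi^2d}-o(1)\ge1-o(1).
\]
The first inequality uses \eqref{eq:energy} and $\|\hat f-\theta\Psi\|_E^2\le4\pi^2d$. The second is Lemma~\ref{lem:two}. The error terms do not depend on the estimator.
\end{proof}

\subsection{Extrapolating from the samples}

For the upper bound we discard the small part of the spectrum and invert the rest. Only the first component of each gradient is needed.

\begin{proposition}\label{prop:upper}
Let $\inf\rho>0$, let $u$ be a weight, and let $p>2$. Then $D(u)<\infty$. If $M\ge e^{\gamma d}$ with
\[
\gamma>\frac p{p-2}\bigl(D(u)+\log N_p(u)\bigr),
\]
then there are estimators whose normalized risk tends to zero uniformly on the unit ball of $H^{\otimes d}$.
\end{proposition}

\begin{proof}
Since $u$ is bounded, $\inf\rho>0$, and Poincar\'e's inequality holds on $H$,
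\[
\langle w,b_k\rangle^2\le k^4\|w\|_{L^2}^2\le Ck^4\min\{\langle w,A_uw\rangle,\langle w,Bw\rangle\}.
\]
Take $w=(A_u+\eta I)^{-1}b_k$ or $w=(B+\eta I)^{-1}b_k$, and let $\eta\downarrow0$. This shows that $\lambda^{-1}$ is integrable for the spectral measures of $A_u$ and $B$ at each $b_k$. In particular $D(u)<\infty$. Choose $D>D(u)$ with
\begin{equation}\label{eq:choice}
(1-2/p)\gamma>D+\log N_p(u).
\end{equation}
As $\tau\downarrow0$, the quantity $\tau^{-1}\log\int\lambda^{-\tau}d\mu_u$ tends to $D(u)$. We can therefore fix $\tau\in(0,1]$ with $\int\lambda^{-\tau}d\mu_u<e^{\tau D}$.

Fix $m\ge2$. If $\Pi(\vk)\le m$, then at most $\log_2m$ entries of $\vk$ differ from $1$. There are thus only polynomially many such indices in $d$. For each of them put
\[
\Sigma=B\otimes A_u^{\otimes(d-1)},\qquad g_{\vk}=\one_{[e^{-Dd},\infty)}(\Sigma)\,b_{\vk}.
\]
The spectral measure of $\Sigma$ at $b_{\vk}$ is the law of a product of $d$ independent factors. All but at most $1+\log_2m$ of them have law $\mu_u$. Markov's inequality for the $(-\tau)$th power of this product gives
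\begin{equation}\label{eq:typical}
\|b_{\vk}-g_{\vk}\|^2\le C_me^{-cd}.
\end{equation}

Define
\[
h_{\vk}(\vx)=\langle\Sigma^{-1}g_{\vk},\ \xi_{x_1}\otimes\kappa_{x_2}\otimes\dots\otimes\kappa_{x_d}\rangle .
\]
Let $\|f\|\le1$, and let $G_1$ be as in \eqref{eq:FG}. By \eqref{eq:second} and polarization,
\[
\E[h_{\vk}G_1]=\langle f,g_{\vk}\rangle,\qquad
\E h_{\vk}^2=\langle g_{\vk},\Sigma^{-1}g_{\vk}\rangle\le e^{Dd}.
\]
Lemma~\ref{lem:tensor} gives $\E|G_1|^p\le\Lambda^p$, where $\Lambda^2=\frac{\pi^4}3N_p(u)^{d-1}$. With $R=\Lambda M^{1/p}$, set
\[
\hat c_{\vk}=\frac1M\sum_jh_{\vk}(\vx^j)\,G_1(\vx^j)\,\one_{\{|G_1(\vx^j)|\le R\}},\qquad
\hat f=\sum_{\Pi(\vk)\le m}\hat c_{\vk}b_{\vk}.
\]
The variance of $\hat c_{\vk}$ is at most $e^{Dd}R^2/M$. By the Cauchy--Schwarz inequality,
\[
\bigl(\E\hat c_{\vk}-\langle f,g_{\vk}\rangle\bigr)^2\le e^{Dd}\,\E\bigl[G_1^2\one_{\{|G_1|>R\}}\bigr]\le e^{Dd}\Lambda^pR^{2-p}.
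\]
Together with \eqref{eq:typical}, these bounds give
\[
\E\bigl(\hat c_{\vk}-\langle f,b_{\vk}\rangle\bigr)^2\le2C_me^{-cd}+3e^{Dd}\Lambda^2M^{-(1-2/p)}.
\]
By \eqref{eq:choice}, the right side is exponentially small, so its sum over $\Pi(\vk)\le m$ tends to zero. By \eqref{eq:energy}, the normalized risk of $\hat f$ is at most $m^{-2}+o(1)$, uniformly in $f$. Letting $m$ grow sufficiently slowly with $d$ finishes the proof.
\end{proof}

\subsection{Conclusion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $u=u_\rho$. Proposition~\ref{prop:weight} gives $\|A_u\|=N_2(u)=1$. Hence $\fD(\rho)\ge0$, with equality exactly when $A_us=s$. In that case $s$ is a nonnegative maximizer for $p=2$, so $u=s$. Equation \eqref{eq:beam} then reads $\int ws=\int w\rho/s$ for all $w\in H$, which forces $\rho=s^2$. Conversely, if $\rho=s^2$, then $s$ solves \eqref{eq:beam} and $A_ss=s$. This proves (i).

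Part (ii) is Proposition~\ref{prop:lower}. Part (iii) is Proposition~\ref{prop:upper} with $p=4$, since $N_4(u_\rho)=1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:uniform}}\label{sec:thm2}

Here $\rho\equiv1$, and we use the weight $u=s$, for which the estimates can be checked by hand. Let $U_k=s_k/s$. This is the sum of $e^{\mathrm i\pi jt}$ over $j=-(k-1),-(k-3),\dots,k-1$. Hence $\int_0^1U_kU_l$ equals $\min(k,l)$ if $k\equiv l\pmod2$ and is zero otherwise. Therefore
\begin{equation}\label{eq:matrix}
\langle b_k,A_sb_l\rangle=\frac{\min(k,l)}{k^2l^2}\,\one_{\{k\equiv l\ (\mathrm{mod}\ 2)\}}.
\end{equation}
We write $\nu=\sum_{k\ge3\text{ odd}}k^{-4}=\pi^4/96-1<0.0147$.

\begin{lemma}\label{lem:D}
We have $0.035<D(s)<0.04$.
\end{lemma}

\begin{proof}
The operator $A_s$ is injective. By \eqref{eq:matrix}, $A_sb_1=\sum_{k\text{ odd}}k^{-2}b_k$ and $A_s(\frac32b_1-\frac92b_3)=b_1$. The moments of $\mu_s$ of orders $2,1,-1,-2$ are therefore $1+\nu$, $1$, $\frac32$, $\frac{45}2$. It follows that $d\omega=2(\lambda-1)^2\lambda^{-1}d\mu_s$ is a probability measure with $\int\lambda\,d\omega=2\nu$ and $\int\lambda^{-1}d\omega=41$. Moreover,
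\[
D(s)=\int(\lambda-1-\log\lambda)\,d\mu_s=\frac12\int\psi\,d\omega,
\]
where
\[
\psi(\lambda)=\frac{\lambda(\lambda-1-\log\lambda)}{(\lambda-1)^2}=\int_0^\infty\frac{\lambda\,dt}{(1+t)^2(\lambda+t)}.
\]
The integral shows that $\psi$ is increasing and concave in $\lambda$, and convex in $1/\lambda$. Jensen's inequality gives
\[
0.03508\ldots=\tfrac12\psi(1/41)\le D(s)\le\tfrac12\psi(0.0294)=0.03988\ldots\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:N}
We have $N_5(s)\le1.0223$.
\end{lemma}

\begin{proof}
We use Rio's inequality \cite{rio}: if $p\ge2$ and $\E[Y\,|\,X]=0$, then $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$. For $w=\sum_kz_kb_k$, write $w/s=a+P+Q$ with
\[
a=\sum_{k\text{ odd}}\frac{z_k}{k^2},\qquad
P=\sum_{k\ge3\text{ odd}}z_k\frac{U_k-1}{k^2},\qquad
Q=\sum_{k\text{ even}}z_k\frac{U_k}{k^2}.
\]
The function $P$ has mean zero. Under $t\mapsto1-t$, $P$ is even and $Q$ is odd. Two applications of Rio's inequality give
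\[
\|w/s\|_5^2\le a^2+4\|P\|_5^2+4\|Q\|_5^2 .
\]
Let $Z_o$ and $Z_e$ be the sums of $z_k^2$ over odd $k\ge3$ and over even $k$.

We have $P^2\le Z_oV_o$, where $V_o=\sum_{k\text{ odd}}(U_k-1)^2k^{-4}$. Here
\[
V_o\le\sum_{k\text{ odd}}\frac{(k-1)^2}{k^4}<0.145,\qquad
\int V_o=\sum_{k\text{ odd}}\frac{k-1}{k^4}<0.0372 .
\]
Thus $4\|P\|_5^2\le4(0.145^{3/2}\cdot0.0372)^{2/5}Z_o\le0.34\,Z_o$.

Similarly, $Q^2\le Z_eV_e$, where $V_e=\sum_{k\text{ even}}U_k^2k^{-4}$. For even $k$ we have $|\sin\pi kt|\le\frac k2|\sin2\pi t|$, and hence $V_e\le\frac{\pi^2}{24}\cos^2\pi t$. Since $\int U_k^2\cos^2\pi t\,dt=k-\frac12$,
\[
\int V_e^{5/2}\le\Bigl(\frac{\pi^2}{24}\Bigr)^{3/2}\sum_{k\text{ even}}\frac{k-1/2}{k^4}<0.264\cdot0.117<\frac1{32}.
\]
Thus $4\|Q\|_5^2\le Z_e$.

Finally, the Cauchy--Schwarz inequality gives $a^2\le(1+\nu/0.66)(z_1^2+0.66\,Z_o)$. Adding the three bounds shows that $N_5(s)\le1+\nu/0.66<1.0223$.
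\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Part (i) follows from Proposition~\ref{prop:lower} and Lemma~\ref{lem:D}, because $\log1.007<0.007<D(s)/5$. Part (ii) follows from Proposition~\ref{prop:upper} with $p=5$ and Lemmas~\ref{lem:D} and \ref{lem:N}, because
\[
\tfrac53(0.04+0.0223)<0.104<\log1.11 .
\]

For (iii), use the targets $\pm\Psi$. Given $\vx$, the two laws of $\vy$ are within $\sigma^{-1}\sum_i|\partial_i\Psi(\vx)|$ in total variation. Hence
\[
\TV(P_+,P_-)\le\frac M\sigma\sum_i\int_\Omega|\partial_i\Psi|\,d\vx
=\frac{\pi dM}\sigma\Bigl(\frac{2\sqrt2}\pi\Bigr)^d .
\]
This tends to zero, since $\pi/(2\sqrt2)=1.1107\ldots>1.11$. Lemma~\ref{lem:two} concludes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:free}}\label{sec:thm3}

Symmetry enters through the following count, in the manner of \cite{weimar}. An ordered index is determined by the multiplicities of its entries $j\ge2$, so
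\begin{equation}\label{eq:euler}
\sum_{\vk'\in\mathbb N^{d-1}_{\rm ord}}\Pi(\vk')^{-2}\le\prod_{j\ge2}(1-j^{-2})^{-1}=2 .
\end{equation}
For $\vk=(k_1,\vk')\in\mathbb N_+\times\mathbb N^{d-1}_{\rm ord}$, put $\ell(\vk)=k_1\Pi(\vk')^2$. By \eqref{eq:euler}, at most $2m$ such indices have $\ell(\vk)\le m$, for every real $m>0$. All constants in this section are absolute.

\begin{proof}[Proof of Theorem~\ref{thm:free}(i)]
Let $\phi_{\vk}$ be $\sqrt2\cos(\pi k_1x_1)$ times the symmetrized sine product with index $\vk'$ in the other variables, normalized in $L^2(\Omega)$. For $f\in\fB_d$ we have the orthogonal expansion $\partial_1f=\sum c_{\vk}\phi_{\vk}$, with $\sum\ell(\vk)^2c_{\vk}^2\le\pi^2$. The terms with $\ell(\vk)>m$ thus have total squared norm at most $\pi^2m^{-2}$.

For $\rho=\rho_*$ we have $u_\rho=s$ and $N_4(s)=1$. Define $G_1$ with this weight. Lemma~\ref{lem:tensor} bounds its fourth moment in $x_2,\dots,x_d$, uniformly in $x_1$ and $d$. For $m\ge2$ put
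\[
g=\partial_1f\cdot\one_{\{|G_1|\le m\}}\one_{\{m^{-2}\le x_1\le1-m^{-2}\}}.
\]
Since $(\partial_1f)^2=G_1^2\prod_{l\ge2}\rho_*(x_l)$, the moment bound gives $\|g-\partial_1f\|_{L^2(\Omega)}^2\le Cm^{-2}$.

The values $g(\vx^j)$ can be computed from the data. The average
\[
\hat c_{\vk}=\frac1M\sum_j\frac{g(\vx^j)\phi_{\vk}(\vx^j)}{\rho_*^{\otimes d}(\vx^j)}
\]
has mean $\int_\Omega g\phi_{\vk}$. Since $g^2/\rho_*^{\otimes d}\le m^2/\rho_*(x_1)$, its variance is at most
\[
\frac{m^2}M\int_{m^{-2}}^{1-m^{-2}}\frac{2\,dt}{\rho_*(t)}\le\frac{Cm^4}M .
\]
By Bessel's inequality, $\hat g=\sum_{\ell(\vk)\le m}\hat c_{\vk}\phi_{\vk}$ satisfies
\[
\E\|\hat g-\partial_1f\|_{L^2}^2\le C\bigl(m^5/M+m^{-2}\bigr).
\]
Choose $\hat f\in\fB_d$ so that $\partial_1\hat f$ is the projection of $\hat g$ onto the closed convex set $\partial_1\fB_d$. By symmetry,
\[
\|\hat f-f\|_E^2=d\,\|\partial_1\hat f-\partial_1f\|_{L^2}^2\le d\,\|\hat g-\partial_1f\|_{L^2}^2 .
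\]
Taking $m=2M^{1/7}$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}(ii)]
For $\vk\in\mathbb N^d_{\rm ord}$, let $\psi_{\vk}$ be the symmetrization of $b_{\vk}$, normalized by $\|\psi_{\vk}\|=1$. These functions form an orthonormal basis of $X^{2,2}_{\rm sym}(\Omega)$, and they are orthogonal in energy. Since $|\vk|^2\le dk_1^2$, we have $\|\psi_{\vk}\|_E^2\le\pi^2d\,\ell(\vk)^{-2}$. Keeping the at most $2m$ terms with $\ell(\vk)\le m$ therefore leaves a squared energy error of at most $\pi^2d\,m^{-2}$ on $\fB_d$.

By \eqref{eq:euler}, $Z=\sum_{\vk}\|\psi_{\vk}\|_E^2\le Cd$. Define the density
\begin{equation}\label{eq:q}
q_d=\frac12+\frac1{2Z}\sum_{\vk\in\mathbb N^d_{\rm ord}}|\nabla\psi_{\vk}|^2 .
\end{equation}
For $f\in\fB_d$, the Cauchy--Schwarz inequality gives $|\nabla f|^2\le2Zq_d$. Put $\bar\psi_{\vk}=\psi_{\vk}/\|\psi_{\vk}\|_E$. The average of $\vy^j\cdot\nabla\bar\psi_{\vk}(\vx^j)/q_d(\vx^j)$ is an unbiased estimate of $\langle f,\bar\psi_{\vk}\rangle_E$. Its variance is at most
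\[
\frac1M\int_\Omega\frac{|\nabla f|^2+d\sigma^2}{q_d}\,|\nabla\bar\psi_{\vk}|^2\,d\vx\le\frac{2Z+2d\sigma^2}M .
\]
Estimating the coefficients with $\ell(\vk)\le m$ in this way gives a normalized risk of at most $Cm(1+\sigma^2)/M+m^{-2}$. It remains to take $m=(M/(1+\sigma^2))^{1/3}$.
\end{proof}

\end{document}
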